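\documentclass[10pt]{siamltex}
\usepackage{amsmath,amssymb,bm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\sM}{\mathsf M}
\newcommand{\bu}{\bm u}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title{The cost of point-wise compressed sensing for parameterized PDEs: sharp convergence rates and sample complexity in the energy norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compressed sensing can be applied to a parameterized PDE separately at each node of the physical mesh, or simultaneously through the mixed $\ell_1$ problem of Dexter, Tran and Webster. We determine how much the first approach loses in the energy norm. Consider an affine diffusion coefficient with many parameters of unknown importance, whose modes have $\ell^p$-summable Lipschitz norms, $0<p<1$. Up to logarithmic factors, simultaneous recovery from $m$ random solves has error $m^{1/2-1/p}$. We prove that the optimal error of point-wise recovery on a mesh of size $h$ is, again up to logarithmic factors,
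\[
\min\{h^{p-1}m^{1/2-1/p},\ m^{-1/(2p)}\}.
\]
The weighted LASSO attains this rate, and no choice of nodal decoders improves it. We also show that point-wise decoding can match the best $s$-term guarantee of simultaneous recovery for $N$ coefficients if and only if $m\gtrsim K\log(eN/K)$, where $K=\min\{N,s/h\}$ for exact data and $K=\min\{N,s/h^2\}$ for noisy data. For general spatial bases, decoupling costs only a constant factor exactly when the bases are uniformly unconditional.
\end{abstract}

\section{Introduction}
We study the approximation, over the physical and parametric domains together, of the solution of
\begin{equation}\label{pde}
-\nabla\cdot(a(x,y)\nabla u(x,y))=f(x)\quad\text{in }D,\qquad u(\cdot,y)=0\quad\text{on }\partial D,
\end{equation}
where $D\subset\R^n$, $n\in\{1,2,3\}$, and $y\in\cU=[-1,1]^d$. The map $y\mapsto u(\cdot,y)\in\cV=H^1_0(D)$ often has a compressible polynomial expansion \cite{CDS,CCS,BCDS}. Compressed sensing finds its large terms from few solves of \eqref{pde}, without being told where they are. For scalar outputs, this approach goes back to Doostan and Owhadi \cite{DO} and is well understood \cite{RW,RS}.

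There are two natural ways to recover the whole field. \emph{Point-wise compressed sensing} (PCS) solves one scalar problem at each mesh node and interpolates the results. \emph{Simultaneous compressed sensing} (SCS), introduced by Dexter, Tran and Webster \cite{DTW}, minimizes the sum of the energy norms of the coefficients. They proved best $s$-term estimates in the energy norm for SCS. Weighted versions were developed in \cite{Bou,ABDM}, and give the rate $m^{1/2-1/p}$ up to logarithms, which is optimal for the usual holomorphic classes \cite{ADM}.

The case for SCS rests on a comparison with PCS that has so far been empirical. The experiments in \cite[\S6.1]{DTW} strongly favor SCS, and the lack of truncation estimates at individual nodes is offered there as a possible cause. Whether PCS admits comparable energy estimates is left open in \cite[\S1]{DTW}. The theory of joint sparsity does not decide the matter. Uniform exact recovery holds for the same matrices in both approaches \cite{LL}, either approach can win on an individual signal \cite{BF}, and the gains in \cite{ER} require random coefficients. Combining the scalar theory with an inverse inequality gives only the bound $h^{-1}m^{1/2-1/p}$ for PCS, which diverges under mesh refinement.

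In this paper, we settle the comparison by proving matching upper and lower bounds. For affine coefficients with $\ell^p$-summable Lipschitz modes, Theorems \ref{thm:rateup} and \ref{thm:ratelow} show that the optimal error of PCS is
\begin{equation}\label{rate}
\Psi_h(m):=\min\{h^{p-1}m^{1/2-1/p},\ m^{-1/(2p)}\},
\end{equation}
up to powers of $\log(dm)$, when $d\gtrsim m^{1/p}$. Thus PCS does converge in the energy norm uniformly in $h$, but at a strictly lower algebraic rate than SCS. On fine meshes it needs about $m^{2-p}$ solves to guarantee what SCS achieves with $m$. The lower bound is realized by solutions of \eqref{pde} and holds for arbitrary nodal decoders. In particular, better a priori truncation estimates cannot close the gap.

We then ask how many measurements PCS needs to reproduce the uniform recovery estimate of SCS. Theorems \ref{thm:sampup} and \ref{thm:samplow} answer this up to constant factors: the sparsity $s$ must be replaced by $s/h$ for exact data and by $s/h^2$ for noisy data. This lower bound holds for every measurement matrix and every linear post-processing of the nodal outputs. It extends to arbitrary spatial bases and identifies those in which decoupling is harmless.

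The upper bounds come from comparing the errors of two LASSO problems with nearby data. Lipschitz dependence of the LASSO on its data has been studied in \cite{BBH}; here we need the \emph{errors} at neighboring nodes to cancel. We obtain this from monotonicity and summation by parts, in the spirit of regularity theory for variational inequalities \cite{BS}. The sample complexity lower bound combines the Efron--Stein inequality with the superposition of sparse vectors at geometric scales used by Do Ba, Indyk, Price and Woodruff \cite{DIPW}.

Section \ref{sec:back} describes the model problem, and Section \ref{sec:set} the recovery schemes. The upper bounds are proved in Section \ref{sec:up} and the lower bounds in Section \ref{sec:low}.

\section{Background on the parameterized elliptic problem}\label{sec:back}
Let $D=(0,1)^n$ and $f\equiv1$, and let $\varrho$ be the uniform probability measure on $\cU$. Fix $0<p<1$. We denote by $\cP$ the class of coefficients $a(x,y)=1+\sum_{j=1}^dy_j\psi_j(x)$ such that
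\begin{itemize}
\item[(A1)] $\sum_j|\psi_j|\le1/2$ in $D$;
\item[(A2)] $\sum_j\gamma_j^p\le1$, where $\gamma_j:=\max\{\|\psi_j\|_\infty,\|\nabla\psi_j\|_\infty\}$.
\end{itemize}
No ordering of the $\gamma_j$ is assumed. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend at most on $p$.

Let $1/h\ge2$ be an integer. Divide $D$ into cubes of side $h$, and each cube into $n!$ simplices in the standard (Kuhn) way. Let $\cV_h\subset\cV$ be the piecewise linear finite element space, $(\varphi_x)$ its nodal basis, and $I_h$ the nodal interpolant. We write $u_h(y)\in\cV_h$ for the Galerkin solution of \eqref{pde}. For $v,w\in\cV_h$,
\begin{equation}\label{edges}
\begin{aligned}
(v,w)_\cV:=\int_D\nabla v\cdot\nabla w
&=h^{n-2}\sum_{x\sim x'}(v(x')-v(x))(w(x')-w(x))\\
&=-h^n\sum_x\Delta_hv(x)\,w(x).
\end{aligned}
\end{equation}
The first sum runs over the axis-parallel edges, the second over the interior nodes, and $\Delta_h$ is the $(2n+1)$-point Laplacian. Put $|v|_h^2=h^n\sum_xv(x)^2$, so that $|v|_h\asymp\|v\|_{L^2}$, and define the Hilbert norm $\|v\|_\cW=|\Delta_hv|_h$. Then
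\begin{equation}\label{emb}
|v|_h\lesssim\|v\|_\cV\lesssim h^{-1}|v|_h,\qquad \|v\|_\cV+\|v\|_\infty\lesssim\|v\|_\cW .
\end{equation}
For the last bound, expand $v$ in discrete sine functions. These are uniformly bounded, their eigenvalues are at least $4|k|^2$, and $\sum_{k\in\mathbb N^n}|k|^{-4}<\infty$.

Write $u_h=\sum_{\nu\in\mathbb N_0^d}c_\nu L_\nu$ in the orthonormal Legendre basis, and set
\[
\omega_\nu=\|L_\nu\|_\infty=\prod_j(2\nu_j+1)^{1/2}.
\]
The next lemma follows the argument of \cite{CDS,CCS}. We include it to check uniformity in $h$, $d$ and $a$.

\begin{lemma}\label{lem:sum}
There is $B=B(p)$ such that $\sum_\nu\omega_\nu^2\|c_\nu\|_\cW^p\le B$ for all $a\in\cP$.
\end{lemma}

\begin{proof}
Discard the variables with $\gamma_j=0$. Let $\rho_j\ge9/8$ satisfy $\sum_j(\rho_j-1)\gamma_j\le1/4$. For complex $y$ with $|y_j|\le\rho_j$, we have $\operatorname{Re}a\ge1/4$ and $\|a\|_{W^{1,\infty}}\lesssim1$. Hence $u_h$ is holomorphic near this polydisc, and $\|u_h\|_\cV\lesssim1$ on it.

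For $\varphi\in\cV_h$, set $\tilde\varphi=I_h(\varphi/a)$. Freezing $a$ on each simplex and using the inverse inequality gives $\|a\nabla\tilde\varphi-\nabla\varphi\|_{L^2}\lesssim\|\varphi\|_{L^2}$. Testing the equation with $\tilde\varphi$ yields $|(u_h,\varphi)_\cV|\lesssim\|\varphi\|_{L^2}$, that is, $\|u_h\|_\cW\lesssim1$. The standard bound for Legendre coefficients of a bounded holomorphic function \cite{CCS} now gives
\[
\|c_\nu\|_\cW\lesssim\prod_{j:\,\nu_j\ne0}\frac{\pi\rho_j}{2(\rho_j-1)}(2\nu_j+1)\rho_j^{-\nu_j}.
\]

Given a set $F$ of variables, take $\rho_j=9/8+\nu_j/(8\gamma_j|\nu_F|)$ if $j\in F$ and $\nu_j\neq0$, and $\rho_j=9/8$ otherwise. Since $|\nu|^{|\nu|}/\nu^\nu\le e^{|\nu|}|\nu|!/\nu!$, there is $C_p$, independent of $F$, with
\[
\omega_\nu^{2/p}\|c_\nu\|_\cW\lesssim\frac{|\nu_F|!}{\nu_F!}(C_p\gamma)^{\nu_F}\prod_{j\notin F}C_p(9/10)^{\nu_j}.
\]
Write $(C_p\gamma_j)^p=\alpha_j^p\beta_j^{1-p}$, where $\alpha_j=\gamma_j^p/2$ and $\beta_j=(2C_p)^{p/(1-p)}\gamma_j^p$. Choose $F=\{j:\beta_j\le1/2\}$. By (A2), its complement has bounded cardinality and so contributes a bounded factor. The sum over $\nu_F$ is at most
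\[
\Big(\sum_{\nu_F}\frac{|\nu_F|!}{\nu_F!}\alpha^{\nu_F}\Big)^p\Big(\sum_{\nu_F}\beta^{\nu_F}\Big)^{1-p}\le2^p\exp\Big(2\sum_j\beta_j\Big)\lesssim1
\]
by H\"older's inequality.
\end{proof}

\section{Problem setting and methodology}\label{sec:set}
Draw $y^1,\dots,y^m$ independently from $\varrho$. For an index set $\cJ$ of cardinality $N$, define
\begin{equation}\label{data}
A=m^{-1/2}(L_\nu(y^i))_{i\le m,\,\nu\in\cJ},\qquad \bu=m^{-1/2}(u_h(y^i))_{i\le m}\in\cV_h^m.
\end{equation}
The data available at a node $x$ form the vector $\bu(x)\in\R^m$.

\begin{definition}[point-wise scheme]\label{def:pcs}
A point-wise scheme is a family of Borel maps $R_x:\R^m\to L^2_\varrho(\cU)$, one for each interior node. Its output is $u_h^\#=\sum_xR_x(\bu(x))\,\varphi_x$.
\end{definition}

The maps may depend on $x$, $h$, $p$, $d$ and the sample points, and hence on any a priori information about $\cP$. When a vector of $N$ coefficients is to be recovered, they take values in $\R^N$.

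For a Hilbert space $\cH$, a vector $z\in\cH^N$ and a set $S$ of indices, write
\[
\|z\|_{\cH,2}^2=\sum_\nu\|z_\nu\|_\cH^2,\qquad\|z\|_{\cH,1}=\sum_\nu\omega_\nu\|z_\nu\|_\cH,\qquad\omega(S)=\sum_{\nu\in S}\omega_\nu^2.
\]
We omit $\cH$ when $\cH=\R$. The weighted form of SCS is
\begin{equation}\label{scs}
\text{minimize}_{z\in\cV_h^N}\ \|z\|_{\cV,1}\quad\text{subject to}\quad\|Az-\bu\|_{\cV,2}\le\eta.
\end{equation}
Our upper bounds for PCS use the scalar LASSO,
\begin{equation}\label{lasso}
\text{minimize}_{z\in\R^N}\ \tfrac12\|Az-b\|_2^2+\tau\|z\|_1,\qquad b=\bu(x).
\end{equation}

We also consider uniform recovery with a general matrix $A\in\R^{m\times N}$. In that context, $\omega_\nu\equiv1$, $1\le s\le N$, and $\sigma_s(c)_{\cH,1}=\min_{\#S\le s}\|c_{S^c}\|_{\cH,1}$. The estimate of interest, for a reconstruction $c^\#$ from $\bu=Ac+e$, is
\begin{equation}\label{G}
\|c-c^\#\|_{\cH,2}\le C_0\Big(\frac{\sigma_s(c)_{\cH,1}}{\sqrt s}+\|e\|_{\cH,2}\Big).
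\end{equation}
We say that $(G_1)$ holds if \eqref{G} is true for all $c\in\cH^N$ and $e=0$. We say that $(G_2)$ holds if it is true for all $c$ and all $e\in\cH^m$, and $\|A\|_F^2\le2N$. The last condition prevents the noise from being scaled away. Finally, put
\[
\sM(t)=t'\log(eN/t'),\qquad t'=\min\{t,N\}.
\]

\begin{remark}[the benchmark set by SCS]\rm
With a suitable matrix and $m\lesssim\sM(s)$, mixed-norm minimization satisfies $(G_1)$ \cite[\S4.1]{DTW}, and its square-root LASSO form satisfies $(G_2)$ \cite{ABDM}. Neither requirement on $m$ depends on the mesh.
\end{remark}

\begin{definition}[weighted restricted isometry]
A matrix $A$ has property ${\rm RIP}(K)$ if $\omega_\nu^2\le K$ for all of its columns $\nu$, and
\[
\tfrac12\|z\|_2^2\le\|Az\|_2^2\le\tfrac32\|z\|_2^2\qquad\text{whenever }\omega(\supp z)\le512K.
\]
\end{definition}

By \cite[Theorem 5.2]{RW}, the matrix \eqref{data} satisfies these two inequalities with probability at least $1-\epsilon$ if
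\begin{equation}\label{RW}
m\ge CK\max\{\log^3(512K)\log N,\ \log(1/\epsilon)\}.
\end{equation}
For $\omega_\nu\equiv1$, matrices with ${\rm RIP}(K)$ exist with $m\lesssim\sM(K)$ \cite[Chapter 9]{FR}. We use the following standard consequences.

\begin{lemma}\label{lem:rip}
Under ${\rm RIP}(K)$, every $z\in\cH^N$ satisfies
\begin{equation}\label{ripcons}
\|z\|_{\cH,2}\le\sqrt2\|Az\|_{\cH,2}+\frac{\|z\|_{\cH,1}}{4\sqrt K},\qquad
\|Az\|_{\cH,2}\le2\|z\|_{\cH,2}+\frac{\|z\|_{\cH,1}}{\sqrt K}.
\end{equation}
\end{lemma}

\begin{proof}
As in \cite{DTW}, the isometry inequalities pass to $\cH^N$ by expansion in an orthonormal basis. Order the indices by decreasing $\|z_\nu\|_\cH/\omega_\nu$. Cut them into consecutive blocks $S_0,S_1,\dots$ with $256K\le\omega(S_i)\le512K$, the last block possibly being smaller. Then $\|z_{S_{i+1}}\|_{\cH,2}\le\|z_{S_i}\|_{\cH,1}/\sqrt{128K}$. Apply the isometry inequalities to each block and use the triangle inequality, noting that $(1+\sqrt3)/\sqrt{128}<1/4$.
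\end{proof}

\section{Framework for point-wise recovery in the energy norm}\label{sec:up}
By \eqref{edges}, the energy error is determined by the differences between the errors at neighboring nodes. Section \ref{sec:two} estimates these differences. Section \ref{sec:unif} deduces uniform recovery, and Section \ref{sec:rates} the convergence rate for \eqref{pde}.

\subsection{Comparison of two scalar reconstructions}\label{sec:two}
Assume ${\rm RIP}(K)$, and let
\[
\delta_k(b)=\min\{\|Az-b\|_2:\ \omega(\supp z)\le k\}.
\]
Call $(b,\tau)$ \emph{admissible} if $\delta_K(b)\le\tau\sqrt K$. For an admissible pair with $\tau=0$, we define the solution of \eqref{lasso} to be the unique $z$ with $Az=b$ and $\omega(\supp z)\le K$. In all cases,
\begin{equation}\label{kkt}
(A^\top(b-Az))_\nu=\tau\omega_\nu\xi_\nu,\qquad|\xi_\nu|\le1,\qquad\xi_\nu z_\nu=|z_\nu|
\end{equation}
for some $\xi\in\R^N$. The next lemma is a weighted form of the known sparsity of LASSO minimizers \cite{BRT,FTZ}.

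\begin{lemma}\label{lem:sparse}
If $(b,\tau)$ is admissible, then \eqref{lasso} has a unique solution $z$, and $\omega(\supp z)\le74K$.
\end{lemma}

\begin{proof}
Let $\tau>0$, let $z$ be a minimizer, and set $r=b-Az$. Let $z^0$, with support $S$, attain $\delta=\delta_K(b)$. With $w=z-z^0$, minimality and \eqref{ripcons} give
\[
\tfrac12(\|r\|_2^2-\delta^2)\le\tau(2\|w_S\|_1-\|w\|_1)\le3\tau\sqrt K\|Aw\|_2\le3\tau\sqrt K(\|r\|_2+\delta).
\]
Thus $\|r\|_2\le7\tau\sqrt K$. If $\omega(\supp z)>74K$, choose $T\subset\supp z$ with $74K<\omega(T)\le75K$. Then \eqref{kkt} gives
\[
\tau^2\omega(T)=\|A_T^\top r\|_2^2\le\tfrac32\cdot49\,\tau^2K,
\]
a contradiction. All minimizers have the same image under $A$, so uniqueness follows from ${\rm RIP}(K)$.
\end{proof}

\begin{proposition}\label{prop:two}
Let $(b,\tau)$ and $(b',\tau')$ be admissible, with solutions $z,z'$ and vectors $\xi,\xi'$ as in \eqref{kkt}. Suppose that $b'-b=Av+e$, where $\supp v\subset S$ and $\omega(S)\le K$. Then $w=z'-z-v$ satisfies
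\begin{equation}\label{two}
\tfrac18\|w\|_2^2\le\tfrac12\|e\|_2^2+298K(\tau'-\tau)^2-\tau\sum_{\nu\in S}\omega_\nu(\xi'_\nu-\xi_\nu)w_\nu.
\end{equation}
\end{proposition}

\begin{proof}
Subtracting the two relations \eqref{kkt} and testing with $w$ gives
\[
\|Aw\|_2^2=\langle e,Aw\rangle-\tau\sum_\nu\omega_\nu(\xi_\nu'-\xi_\nu)w_\nu-(\tau'-\tau)\sum_\nu\omega_\nu\xi'_\nu w_\nu.
\]
For $\nu\notin S$, we have $(\xi'_\nu-\xi_\nu)w_\nu=(\xi'_\nu-\xi_\nu)(z'_\nu-z_\nu)\ge0$, so these terms may be dropped. By Lemma \ref{lem:sparse}, $\omega(\supp w)\le149K$. The last term is therefore at most
\[
|\tau'-\tau|\sqrt{149K}\,\|w\|_2\le\tfrac18\|w\|_2^2+298K(\tau'-\tau)^2.
\]
Conclude with $\langle e,Aw\rangle\le\frac12\|e\|_2^2+\frac12\|Aw\|_2^2$ and $\|Aw\|_2^2\ge\frac12\|w\|_2^2$.
\end{proof}

\subsection{Uniform recovery of finite element-valued signals}\label{sec:unif}
The last term of \eqref{two} involves only the coordinates in $S$, although both solutions may have far more nonzero entries. Oversampling therefore reduces the difference between neighboring errors faster than it reduces the errors themselves.

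\begin{theorem}\label{thm:sampup}
Let $q\in\{1,2\}$ and $\omega_\nu\equiv1$. If $A$ has ${\rm RIP}(K)$ with $K=8sh^{-q}$, then there is a point-wise scheme satisfying $(G_q)$ in $(\cV_h,\|\cdot\|_\cV)$, with an absolute constant $C_0$.
\end{theorem}

\begin{proof}
The isometry property gives $\|A\|_F^2\le2N$. Set $k=K/2\ge8s$. At each node, solve \eqref{lasso} with
\[
\tau(b)=\frac1{k\sqrt K}\sum_{i=k+1}^{2k}\delta_i(b).
\]
This threshold depends only on the data at that node, and $(b,\tau(b))$ is admissible. At boundary nodes, the data and the solution vanish.

Let $\sigma=\sigma_s(c)_{\cV,1}$, and let $S$ index the $\min\{2s,N\}$ largest $\|c_\nu\|_\cV$. Then $\bu=Ac_S+\tilde e$, where $\tilde e=Ac_{S^c}+e$. By \eqref{ripcons},
\begin{equation}\label{tail1}
\|c_{S^c}\|_{\cV,2}\le\sigma/\sqrt s,\qquad\|\tilde e\|_{\cV,2}\lesssim\sigma/\sqrt s+\|e\|_{\cV,2}.
\end{equation}
At a node $x$, retain the entries of $c(x)$ in $S$ and the $k/2$ largest remaining entries. Applying \eqref{ripcons} to the rest gives
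\[
\delta_i(\bu(x))\le\rho(x):=4k^{-1/2}\|c_{S^c}(x)\|_1+\|e(x)\|_2\qquad(i\ge k-2s).
\]
In particular, $\tau(\bu(x))\le\rho(x)/\sqrt K$.

For neighboring nodes, $\delta_i(\bu(x'))\le\delta_{i-2s}(\bu(x))+\|\tilde e(x')-\tilde e(x)\|_2$. Averaging over $i$, and then exchanging $x$ and $x'$, we obtain
\[
\sqrt K\,|\tau(\bu(x'))-\tau(\bu(x))|\le\|\tilde e(x')-\tilde e(x)\|_2+\frac{2s}k\big(\rho(x)+\rho(x')\big).
\]
Put $E=c^\#-c_S$ and apply \eqref{two} with $v=c_S(x')-c_S(x)$. Its last term is at most $2\tau\sqrt{2s}\,\|w\|_2$. Hence
\[
\|E(x')-E(x)\|_2^2\lesssim\|\tilde e(x')-\tilde e(x)\|_2^2+\frac sk\big(\rho(x)^2+\rho(x')^2\big).
\]
Minkowski's inequality and \eqref{emb} give $|\rho|_h\lesssim\sigma/\sqrt k+\|e\|_{\cV,2}$. Summation over the edges yields
\[
\|E\|_{\cV,2}^2\lesssim\|\tilde e\|_{\cV,2}^2+\frac s{kh^2}\Big(\frac{\sigma^2}k+\|e\|_{\cV,2}^2\Big).
\]
Now insert $k=4sh^{-q}$ and use \eqref{tail1}, recalling that $e=0$ when $q=1$.
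\end{proof}

The threshold in this proof is defined combinatorially, which suffices to determine the sample complexity. For the PDE, one fixed threshold can be used at all nodes.

\subsection{Error estimates for the parameterized PDE}\label{sec:rates}
Recall the function $\Psi_h$ from \eqref{rate}. The SCS estimate below is of a known type \cite{ABDM} and is included for comparison on the same class.

\begin{theorem}\label{thm:rateup}
There are constants $C,C_1$, depending only on $p$, with the following property. Let $m\ge2$, suppose that $K=\lfloor m/(C\log^5(dm))\rfloor\ge1$, and let $\cJ=\{\nu:\omega_\nu^2\le K\}$. Let $u_h^{\rm PCS}$ be obtained from \eqref{lasso} with $\tau=C_1K^{-1/p}$ at every node. Let $u_h^{\rm SCS}$ be obtained from \eqref{scs} with $\eta=C_1K^{1/2-1/p}$. Then, with probability at least $1-1/m$, for all $a\in\cP$ and all $h$,
\[
\|u_h-u_h^{\rm PCS}\|_{L^2_\varrho(\cU;\cV)}\lesssim\Psi_h(K),\qquad
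\|u_h-u_h^{\rm SCS}\|_{L^2_\varrho(\cU;\cV)}\lesssim K^{1/2-1/p}.
\]
\end{theorem}

\begin{proof}
An index in $\cJ$ has at most $\log_3K$ nonzero entries, each at most $K$. Thus $\log N\lesssim\log^2(dm)$, and \eqref{RW} gives ${\rm RIP}(K)$ with the stated probability.

Let $t=(B/K)^{1/p}$ and $S=\{\nu\in\cJ:\|c_\nu\|_\cW>t\omega_\nu\}$. Lemma \ref{lem:sum} gives $\omega(S)\le K$ and
\begin{gather*}
\|c_{\cJ\setminus S}\|_{\cW,2}^2\le Bt^{2-p},\qquad\|c_{\cJ\setminus S}\|_{\cW,1}\le Bt^{1-p},\\
\sum_{\nu\notin\cJ}\omega_\nu\|c_\nu\|_\cW\le B^{1/p}K^{1/2-1/p}.
\end{gather*}
By \eqref{ripcons} and \eqref{emb}, the residual $e=\bu-Ac_S$ therefore satisfies
\begin{equation}\label{tail2}
\max_x\|e(x)\|_2+\|e\|_{\cV,2}+\Big\|u_h-\sum_{\nu\in S}c_\nu L_\nu\Big\|_{L^2_\varrho(\cU;\cV)}\le C_1K^{1/2-1/p}
\end{equation}
for a suitable $C_1$.

In particular, $c_S$ is feasible for \eqref{scs}. The difference $w$ between a minimizer and $c_S$ obeys $\|w\|_{\cV,1}\le2\sqrt K\|w\|_{\cV,2}$ and $\|Aw\|_{\cV,2}\le2\eta$. The SCS estimate follows from \eqref{ripcons} and \eqref{tail2}.

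For PCS, \eqref{tail2} shows that $(\bu(x),\tau)$ is admissible at every node. Let $z_\nu,\xi_\nu\in\cV_h$ interpolate the nodal solutions and the vectors in \eqref{kkt}; both vanish on the boundary. Put $E=z-c_S$. Summing \eqref{two} over the edges gives
\begin{equation}\label{energy}
\tfrac18\|E\|_{\cV,2}^2\le\tfrac12\|e\|_{\cV,2}^2-\tau\sum_{\nu\in S}\omega_\nu(\xi_\nu,E_\nu)_\cV.
\end{equation}
Each term of the sum can be bounded in two ways. First, $(\xi_\nu,z_\nu)_\cV\ge0$, because every edge contributes a nonnegative amount in \eqref{edges}. Summation by parts and $|\xi_\nu|\le1$ then give
\[
-(\xi_\nu,E_\nu)_\cV\le(\xi_\nu,c_\nu)_\cV\le\|c_\nu\|_\cW.
\]
Second, \eqref{emb} gives $|(\xi_\nu,E_\nu)_\cV|\lesssim h^{-1}\|E_\nu\|_\cV$. Where we use this bound, Young's inequality absorbs $\|E_\nu\|_\cV^2/16$ into the left side of \eqref{energy}. Choosing the better alternative for each $\nu$, we find
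\[
\|E\|_{\cV,2}^2\lesssim\|e\|_{\cV,2}^2+\sum_{\nu\in S}\min\{\tau\omega_\nu\|c_\nu\|_\cW,\ \tau^2\omega_\nu^2h^{-2}\}.
\]
By Lemma \ref{lem:sum}, the sum is $O(\tau)$. Since $\min\{X,Y\}\le X^pY^{1-p}$, it is also $O(\tau^{2-p}h^{2p-2})$. Hence it is $O(\Psi_h(K)^2)$. The result follows from \eqref{tail2} and $K^{1/2-1/p}\le\Psi_h(K)$.
\end{proof}

\section{Lower bounds for point-wise compressed sensing}\label{sec:low}
We now show that the dependence on $h$ in both theorems is unavoidable.

\subsection{Sample complexity of decoupled recovery}
Let $(\varphi_k)$ be any basis of a finite-dimensional Hilbert space $\cH$. For a set $I$ of indices, let $P_I$ be the corresponding coordinate projection, and put
\[
\kappa=\max_I\|P_I\|_{\cH\to\cH}.
\]
Write the data as $\bu=\sum_k\bu^k\varphi_k$, with $\bu^k\in\R^m$. We call a reconstruction \emph{decoupled} if $c^\#=\sum_kR_k(\bu^k)$ for some Borel maps $R_k:\R^m\to\cH^N$. For the nodal basis, this includes every point-wise scheme followed by linear post-processing, such as smoothing or least squares regression.

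\begin{theorem}\label{thm:samplow}
Let $q\in\{1,2\}$ and $A\in\R^{m\times N}$. If a decoupled reconstruction satisfies $(G_q)$, then $m\ge c\,\sM(\kappa^qs)$, where $c>0$ depends only on $C_0$.
\end{theorem}

\begin{proof}
\emph{Step 1: an almost additive scalar decoder.} Choose $I$ and $w=\sum_kw^k\varphi_k$ such that $w_+=P_Iw$ has norm $1$ and $\|w\|_\cH=1/\kappa$. Define
\[
F(b)=\sum_{k\in I}(R_k(w^kb),w_+)_\cH\in\R^N,\qquad E(z)=F(Az)-z,
\]
where the inner product is taken entry by entry.

For $z,v\in\R^N$, consider the data $(Az)w+(Av)w_+$. Their coordinates are $w^kA(z+v)$ for $k\in I$, and do not depend on $v$ for $k\notin I$. If $q=1$, regard them as exact data of the signal $zw+vw_+$. If $q=2$, regard them as data of $vw_+$ with noise $(Az)w$. Apply \eqref{G} for the given $v$ and for $v=0$, take inner products with $w_+$, and subtract. The coordinates outside $I$ cancel, leaving
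\begin{equation}\label{add}
\|E(z+v)-E(z)\|_2\le C_0\Big(\frac{\sigma_s(v)_1}{\sqrt s}+\frac{2\rho(z)}\kappa\Big),
\end{equation}
where $\rho(z)=\|z\|_1/\sqrt s$ if $q=1$, and $\rho(z)=\|Az\|_2$ if $q=2$.

\emph{Step 2: this decoder recovers many more than $s$ entries.} Let $\lambda\in(0,1/2]$ be a small constant depending on $C_0$, and set
\[
\ell=\max\{1,\lfloor\min\{N/s,(\lambda\kappa)^q\}\rfloor\},\qquad K=\ell s,\qquad Q=\lfloor N/K\rfloor.
\]
Choose $K$ disjoint groups of $Q$ indices. Let $X_0,X_1,\dots$ be independent random vectors with exactly one entry $\pm1$ in each group and zeros elsewhere, all positions and signs being independent and uniform. Put $Z=\sum_{i\ge0}\lambda^iX_i$.

Collect the groups into $\ell$ blocks of $s$ groups each. The restrictions $Z^1,\dots,Z^\ell$ of $Z$ to these blocks are independent, and
\[
\sigma_s(Z^j)_1\le2\lambda s,\qquad\|Z-X_0\|_2\le2\lambda\sqrt K,\qquad\E\rho(Z-Z^j)^2\le6\ell^{2/q}s.
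\]
For $q=1$, the last bound follows from $\|Z\|_1\le2K$. For $q=2$, it follows from $\E\|A(Z-Z^j)\|_2^2\le\frac43\|A\|_F^2/Q$.

The vector $E(Z)$ is bounded, by \eqref{add} with $z=0$. If $\ell\ge2$, then $\ell^{1/q}\le\lambda\kappa$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM}, applied to each entry, and \eqref{add} give
\[
\E\|E(Z)-\E E(Z)\|_2^2\le\sum_{j=1}^\ell\E\|E(Z)-E(Z-Z^j)\|_2^2\lesssim C_0^2\lambda^2K.
\]
If $\ell=1$, the same bound follows directly from \eqref{add} with $z=0$. For small $\lambda$, the estimator $\hat X=F(AZ)-\E E(Z)$ therefore satisfies $\E\|\hat X-X_0\|_2^2\le K/32$.

In each group, round $\hat X$ to the nearest of the $2Q$ possible values. A mistake requires a squared error of at least $1/2$ in that group. The probability of a mistake, averaged over the groups, is thus at most $1/16$. Let $H_2$ denote binary entropy. Independence of the groups and Fano's inequality bound the mutual information, in bits, from below:
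\begin{equation}\label{fano}
\mathsf I(X_0;AZ)\ge K\big(\tfrac{15}{16}\log_2(2Q)-H_2(\tfrac1{16})\big)\ge\tfrac12K\log_2(2Q).
\end{equation}

\emph{Step 3: the data carry $O(m)$ bits about $X_0$.} We have $AZ=AX_0+\lambda AZ'$, where $Z'$ has the law of $Z$ and is independent of $X_0$. Let $\Gamma$ be an independent standard Gaussian vector in $\R^m$. For $t>0$, let $\mathsf h(t)$ be the differential entropy of $AZ+t\Gamma$. It is finite and nondecreasing in $t$, so
\[
\mathsf I(X_0;AZ+t\Gamma)=\mathsf h(t)-\mathsf h(t/\lambda)+m\log_2(1/\lambda)\le m\log_2(1/\lambda).
\]
Mutual information is lower semicontinuous under weak convergence, so this bound also holds at $t=0$. Compare it with \eqref{fano}, and use $K\ge\frac12\lambda^q\min\{N,\kappa^qs\}$.
\end{proof}

\begin{corollary}
Let $q\in\{1,2\}$.
\begin{itemize}
\item[\rm(i)] For every sufficiently large fixed $C_0$, the least $m$ for which some matrix and some point-wise scheme satisfy $(G_q)$ in $(\cV_h,\|\cdot\|_\cV)$ is comparable to $\sM(sh^{-q})$, with constants depending only on $C_0$.
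\item[\rm(ii)] A family of bases admits decoupled reconstructions satisfying $(G_q)$ with $m\le C\sM(s)$ for all $s\le N$, with uniform constants $C_0$ and $C$, if and only if $\kappa$ is bounded over the family.
\end{itemize}
\end{corollary}

\begin{proof}
(i) Let $w=I_h\prod_i\sin(\pi x_i)$, so that $\|w\|_\cV\asymp|w|_h\asymp1$. Color the nodes as a checkerboard. For either color $I$, \eqref{edges} gives $\|P_Iw\|_\cV^2=2nh^{-2}|P_Iw|_h^2$. Hence $\kappa\gtrsim1/h$. Apply Theorems \ref{thm:sampup} and \ref{thm:samplow}.

(ii) Necessity follows from Theorem \ref{thm:samplow} with $s=1$ and $N\to\infty$. Conversely, normalize the basis. Every change of signs is an involution of norm at most $2\kappa$. Averaging over signs shows that $\|v\|_\cH$ and $(\sum_k|v^k|^2)^{1/2}$ agree up to the factor $2\kappa$. In each coordinate, apply a scalar decoder satisfying $(G_q)$, such as that of Theorem \ref{thm:sampup} with $h=1/2$. Square the errors, sum over $k$, and use Minkowski's inequality.
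\end{proof}

\subsection{Optimality of the convergence rate}
Theorem \ref{thm:samplow} concerns general signals. The next theorem uses only solutions of \eqref{pde}. An oscillatory mode of wavelength $\theta$ changes the nodal values less than the gradient, by a factor $\theta$. We hide this change at individual nodes behind $O(m)$ weak parameters with constant modes.

\begin{theorem}\label{thm:ratelow}
There are constants $c,C,h_0>0$, depending only on $p$, such that the following holds for $h\le h_0$ and $d\ge Cm^{1/p}$. With probability at least $1-2e^{-m}$ over the sample points, every point-wise scheme satisfies
\[
\sup_{a\in\cP}\|u_h-u_h^\#\|_{L^2_\varrho(\cU;\cV)}\ge c\,\Psi_h(m).
\]
\end{theorem}

\begin{proof}
Let $m'=C'm$, where $C'$ is a large absolute integer, and let $Y=(y^i_j)_{i\le m,\,j\le m'}$. The lower bound on the singular values of matrices with independent subgaussian rows \cite[Theorem 5.39]{V} gives $YY^\top\succeq mI$ with probability at least $1-2e^{-m}$. Fix such sample points.

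Let $\eps>0$ be a small constant, to be chosen at the end. Until then, implicit constants do not depend on $\eps$. Set
\begin{gather*}
\sigma=\Big(\frac\eps{4m'}\Big)^{1/p},\qquad\tau=\eps^2\sigma,\qquad\theta=\max\{h/\eps,\ (4^{1/p}\tau)^{1/2}\},\\
t=\tau/\theta^2,\qquad s=\lfloor t^{-p}/4\rfloor.
\end{gather*}
Assume $h\le\eps^2$ and $d\ge2/(\eps\tau)$. Then $\theta\le\eps$, $s\ge1$, $st\le st^p\le1/4$, and $m'+s\le d/2$.

\emph{Step 1: a family of coefficients.} Let $\psi(x)=\theta\cos(x_1/\theta)$. For $g\in\R^{m'}$ and $J\subset\{m'+1,\dots,d\}$ with $\#J\le s$, put
\[
a(x,y)=1+G(y)+r(y)\psi(x),\qquad G(y)=\sum_{j\le m'}g_jy_j,\qquad r(y)=t\sum_{j\in J}y_j.
\]
On the event $\Omega=\{\sum_j|g_j|^p\le1/4\}$, we have $a\in\cP$ and $|G|,|r|\le1/4$. If $g\sim N(0,\sigma^2I)$, then $\mathbb P(\Omega)\ge1-\eps$ by Markov's inequality.

Let $U(\zeta)=\sum_{k\ge0}\zeta^kU_k$ be the finite element solution for the coefficient $1+\zeta\psi$. Then
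\begin{equation}\label{scale}
u_h=\frac1{1+G}\,U\Big(\frac r{1+G}\Big),\qquad(U_k,\varphi)_\cV=-\int_D\psi\nabla U_{k-1}\cdot\nabla\varphi\quad(\varphi\in\cV_h,\ k\ge1).
\end{equation}
In particular, $\|U_k\|_\cV\lesssim\theta^k$. Let $u_0\in H^2\cap H_0^1$ solve $-\Delta u_0=1$. We use the standard estimates $\|u_0-U_0\|_\cV\lesssim h$ and $\|u_0-U_0\|_\infty\lesssim h^{2-n/2}$ \cite{Ci}.

Let $z\in H^2\cap H^1_0$ solve $-\Delta z=U_1$, and let $z_h$ be its Ritz projection. Then
\[
\|U_1\|_{L^2}^2=-\int_D\psi\nabla U_0\cdot\nabla z_h=-\int_D\psi\nabla u_0\cdot\nabla z+O(\theta h\|z\|_{H^2}).
\]
Since $\psi=\partial_1(\theta^2\sin(x_1/\theta))$, the last integral is $O(\theta^2\|\nabla u_0\cdot\nabla z\|_{W^{1,1}})$. As $\|z\|_{H^2}\lesssim\|U_1\|_{L^2}$, it follows that $\|U_1\|_{L^2}\lesssim\theta^2$. Consequently,
\begin{equation}\label{M}
M(x):=\sum_{k\ge1}k^2|U_k(x)|\qquad\text{satisfies}\qquad|M|_h\lesssim\theta^2.
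\end{equation}

\emph{Step 2: each active parameter is visible in the energy norm.} Fix $\chi\in C_c^\infty(D)$ with $\int_D\chi\,\partial_1u_0=-2$, and set $\phi=I_h(\theta^2\sin(x_1/\theta)\chi)$. The interpolated function has bounded second derivatives, so
\begin{equation}\label{phi}
\|\nabla\phi\|_\infty\lesssim\theta,\qquad\max_x|\Delta_h\phi(x)|\lesssim1,
\end{equation}
and $\nabla\phi=\psi\chi\,(1,0,\dots,0)+O(\theta^2+h)$. Hence
\[
(U_1,\phi)_\cV=-\theta^2\int_D\cos^2(x_1/\theta)\,\chi\,\partial_1u_0+O(\theta^3+\theta h)=\theta^2(1+O(\eps)).
\]
Let $c_j$ be the coefficient of $\sqrt3\,y_j$ in $u_h$. For $j>m'$ with $j\notin J$, it is zero. For $j\in J$, integration by parts in $y_j$ gives
\[
c_j=\frac{\sqrt3\,t}2\int_\cU\frac{1-y_j^2}{(1+G)^2}\,U'\Big(\frac r{1+G}\Big)\,d\varrho.
\]
Since $\|U'(\zeta)-U_1\|_\cV\lesssim\theta^2$ for $|\zeta|\le1$, we obtain, for small $\eps$,
\begin{equation}\label{visible}
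\|c_j\|_\cV\lesssim t\theta,\qquad(c_j,\phi)_\cV\gtrsim t\theta^2=\tau\qquad(j\in J).
\end{equation}

\emph{Step 3: an active parameter is invisible at most nodes.} Fix a compact neighborhood $D'\subset D$ of $\supp\chi$. For small $\eps$, we have $U_0\gtrsim1$ on $D'$. Call a node $x\in D'$ \emph{regular} if $M(x)\le\theta^2/\sqrt\eps$. By \eqref{M}, only $O(\eps h^{-n})$ nodes of $D'$ are not regular.

Let $g$ be Gaussian as above, conditioned on $\Omega$. We claim that adding one element to $J$ changes the law of $\bu(x)$ at a regular node by $O(\eps)$ in total variation.

Take a smooth cutoff $\chi_0$, supported in $(-1/2,1/2)$ and equal to $1$ on $[-1/4,1/4]$. For $|r|\le1/4$ and $\eta\in\R$, define
\[
H_r(\eta)=\eta+\chi_0(\eta)(1+\eta)\Big(\frac{U_0(x)}{U(r/(1+\eta))(x)}-1\Big).
\]
The second term and its partial derivatives in $(\eta,r)$ of order at most two are $O(M(x))$. Since $M(x)\le\eps^{3/2}$, each $H_r$ is a diffeomorphism of $\R$. Writing $G_i=G(y^i)$ and $r_i=r(y^i)$, we have on $\Omega$, by \eqref{scale},
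\[
u_h(x,y^i)=\frac{U_0(x)}{1+H_{r_i}(G_i)}.
\]
Adding an element to $J$ replaces $r_i$ by $r_i'$, with $|r_i'-r_i|\le t$. This has the same effect as replacing $G_i$ by $G_i+\Theta_i(G_i)$, where $\Theta_i=H_{r_i}^{-1}\circ H_{r'_i}-{\rm id}$. The derivative bounds give
\[
\|\Theta_i\|_\infty+\|\Theta_i'\|_\infty\lesssim tM(x)\le\tau/\sqrt\eps.
\]

Before conditioning, $\bm G=(G_i)=Yg$ is Gaussian with covariance $\Sigma\succeq m\sigma^2I$. By a change of variables, the relative entropy of the law of $\bm G+\Theta(\bm G)$ with respect to that of $\bm G$ equals
\[
\E\Big[\langle\Theta,\Sigma^{-1}\bm G\rangle+\tfrac12\langle\Theta,\Sigma^{-1}\Theta\rangle-\sum_i\log(1+\Theta_i')\Big].
\]
Gaussian integration by parts turns the first term into $\E\sum_i\Theta_i'$. Since $v-\log(1+v)\le v^2$ for $|v|\le1/2$, and $m\sigma^2\le1$, the whole expression is
\[
O\big((\sigma^{-2}+m)\tau^2/\eps\big)=O(\eps^3).
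\]
Pinsker's inequality proves the claim, because conditioning on $\Omega$ changes each law by at most $\eps$.

\emph{Step 4: conclusion.} Suppose that a point-wise scheme has error at most $\eps\sqrt s\,t\theta$ on all of $\cP$. Draw $g$ as in Step 3. Independently, draw a uniform $s$-element set $J\subset\{m'+1,\dots,d\}$ and a uniform $j\in J$, and let $J_0=J\setminus\{j\}$. Let $\hat c_j$ and $\hat c_j^0$ be the coefficients of $\sqrt3\,y_j$ in the outputs for $(g,J)$ and $(g,J_0)$, respectively.

Given $J$, the index $j$ is uniform in $J$. Given $J_0$, it is uniform among at least $d/2$ indices whose true coefficients for $(g,J_0)$ vanish. Bessel's inequality therefore gives
\begin{equation}\label{bessel}
\E\|\hat c_j-c_j\|_\cV^2\le\eps^2t^2\theta^2,\qquad\E\|\hat c_j^0\|_\cV^2\le\frac{2\eps^2st^2\theta^2}d\le\eps^3\tau^2.
\end{equation}
By \eqref{emb} and Markov's inequality, the expected number of nodes with $|\hat c_j^0(x)|>\eps\tau$ is $O(\eps h^{-n})$. For fixed $(J_0,j)$, the numbers $\hat c_j(x)$ and $\hat c^0_j(x)$ are the same function of the respective data at $x$. Step 3 thus shows that
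\[
\beta:=h^n\#\{\text{nodes }x\in D':\ |\hat c_j(x)|>\eps\tau\}\qquad\text{satisfies}\qquad\E\beta\lesssim\eps.
\]

Write $\hat c_j=w+w'$, where $w$ is obtained by clipping the nodal values to $[-\eps\tau,\eps\tau]$. By \eqref{edges} and \eqref{phi}, $|(w,\phi)_\cV|\lesssim\eps\tau$. The nodal values of $w'$ are a $1$-Lipschitz function of those of $\hat c_j$, so $\|w'\|_\cV\le\|\hat c_j\|_\cV$. Only edges meeting a node counted by $\beta$ contribute to $(w',\phi)_\cV$. Hence $|(w',\phi)_\cV|\lesssim\theta\sqrt\beta\,\|\hat c_j\|_\cV$.

Together with \eqref{visible} and \eqref{bessel}, these bounds give
\[
\tau\lesssim\E(c_j,\phi)_\cV\le\E|(\hat c_j,\phi)_\cV|+\E|(\hat c_j-c_j,\phi)_\cV|\lesssim\sqrt\eps\,\tau.
\]
This is impossible when $\eps$ is sufficiently small. Fixing such an $\eps$, we conclude that the worst-case error exceeds
\[
\eps\sqrt s\,t\theta\asymp\tau^{1-p/2}\theta^{p-1}\asymp m^{1/2-1/p}\max\{h,m^{-1/(2p)}\}^{p-1}=\Psi_h(m).
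\]
The two conditions imposed at the outset take the form $h\le h_0$ and $d\ge Cm^{1/p}$.
\end{proof}

\begin{remark}[size and scope of the separation]\rm
Take $d=\lceil Cm^{1/p}\rceil$ and $h\le m^{-1/(2p)}$, with $m$ large. By Theorems \ref{thm:rateup} and \ref{thm:ratelow}, the worst-case error of every point-wise scheme exceeds that of SCS by a factor of at least $m^{(1-p)/(2p)}$, up to logarithms. For $p=1/4$, the two rates are $m^{-2}$ and $m^{-7/2}$. This is a statement about many parameters of unknown importance. It does not assert a gap for each fixed coefficient, or when $d$ is small compared with $m$.
\end{remark}

\section{Conclusion}
We have determined the energy-norm convergence rate of point-wise compressed sensing for the affine diffusion problem up to logarithmic factors, and its sample complexity for uniform recovery up to constants. Point-wise recovery converges uniformly in the mesh size, but on fine meshes its optimal rate is $1/(2p)$, whereas simultaneous recovery attains $1/p-1/2$. The advantage of SCS observed in \cite{DTW} therefore persists, in the worst case, against all nodal decoders. For uniform recovery, its source is the poor conditioning of the nodal basis in the energy norm, and it disappears exactly for uniformly unconditional bases.

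The logarithmic gap between Theorems \ref{thm:rateup} and \ref{thm:ratelow} remains open. So does the extension of Theorem \ref{thm:rateup} to higher-order elements, since our proof uses the positivity of the edge weights in \eqref{edges}.

\end{document}
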